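# Submodular Programs on Join-Semidistributive Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract** — We extend Fujishige's duality theory of submodular programs from distributive lattices to all finite join-semidistributive lattices, a class that contains the convex geometries. For such a lattice with $n$ join-irreducible elements we prove the Fenchel-type min-max theorem and the Karush-Kuhn-Tucker condition, with dual variables in $R^n$. We show that every real-valued submodular function can be minimized exactly with $O(n^6)$ function evaluations, other computation not being counted, whereas general lattices can require $2^{\Omega(n)}$. For functions with values in $[0,1]$, additive error $\varepsilon$ is attained in $n^{O(\log(n/\varepsilon))}$ arithmetic operations and oracle calls. For rational-valued functions on lattices of bounded depth, as defined below, polynomially many operations give the exact minimum. These lattices include the Tamari lattices.

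## 1. Introduction

Let $E$ be a set of $n\ge2$ elements, and let $\mathcal D\subseteq 2^E$ be closed under intersection with $\emptyset,E\in\mathcal D$. Write $\langle S\rangle$ for the least member of $\mathcal D$ containing $S$, and put $A\vee B=\langle A\cup B\rangle$. A function $f:\mathcal D\to R$ is *submodular* if

$$f(A)+f(B)\ge f(A\vee B)+f(A\cap B)\qquad(A,B\in\mathcal D),$$

and $g$ is *supermodular* if $-g$ is submodular. Every finite lattice has this form, with $E$ its set of join-irreducible elements, and we always use this representation. The lattice is *join-semidistributive* if

$$A\vee B=A\vee C\quad\text{implies}\quad A\vee B=A\vee(B\cap C).$$

Examples are the convex geometries [1], the Tamari lattices, the weak orders of finite Coxeter groups and the finite lattices of torsion classes (see [17]). No nontrivial lattice identity holds throughout the class [3].

Fujishige [7] developed conjugacy, Fenchel duality and optimality conditions for the distributive case, in which $A\vee B=A\cup B$; see also [6]. Minimization is then possible in polynomial time [10], [11], [18]. The oracle algorithms that we know for other lattices concern direct products of explicitly given factors: pentagons and related lattices [12], diamonds [9], [13], and modular lattices [15]. Their bounds depend on the sizes of the factors, so they give nothing for a large indecomposable lattice.

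When the join exceeds the union, vectors $x\in R^E$ need not define modular functions, and the usual convex extension of $f$ is unavailable. We show that the following nevertheless hold on every finite join-semidistributive lattice.

1. Fenchel's duality theorem and the Karush-Kuhn-Tucker condition keep their original form (Theorems 3.3 and 5.5).
2. A deterministic algorithm finds an exact minimizer with $O(n^6)$ evaluations of $f$ (Theorem 5.1). Its other computations may take exponential time.
3. If $0\le f\le1$, additive error $\varepsilon$ is attained in $n^{O(\log(n/\varepsilon))}$ operations (Theorem 5.2).
4. If $f$ is rational-valued and the lattice has depth $d$, an exact minimizer is found in $n^{O(d)}$ operations (Theorem 5.3). Tamari lattices have depth at most two.

The first two statements fail for general lattices. Reversing the order gives the corresponding results for meet-semidistributive lattices, such as antimatroids, with $n$ the number of meet-irreducible elements.

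Our greedy construction descends from those of Edmonds [5] and Lovász [14]. Marginal vectors along chains of a convex geometry occur in [2], and greedy algorithms for a different polyhedron on convex geometries occur in [8]. Lower bounds on $f$ read off from a chain are also the basis of [15].

## 2. Preliminaries

Unless stated otherwise, $\mathcal D$ is join-semidistributive. We write $\langle e\rangle$ for $\langle\{e\}\rangle$, $x(A)$ for $\sum_{e\in A}x(e)$, and $\chi_A$ for the characteristic vector of $A$. Note that $\langle e\rangle=\langle j\rangle$ only if $e=j$.

Let $B'$ be a lower cover of $B$. The members $A\subseteq B$ with $A\not\subseteq B'$ are those with $A\vee B'=B$. By join-semidistributivity there is a least one. It is join-irreducible, so it equals $\langle e\rangle$ for some $e$. We call $e$ an *extreme element* of $B$ and write $B'=B^e$. The set of extreme elements is $\operatorname{ex}(B)$.

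**Proposition 2.1:** Let $A,B,C\in\mathcal D$.

(a) If $e\in\operatorname{ex}(B)$ and $A\subseteq B$, then $e\notin A$ if and only if $A\subseteq B^e$. In particular, $B^e=\{j\in B\mid e\notin\langle j\rangle\}$.

(b) $B=\langle\operatorname{ex}(B)\rangle$.

(c) If $C\subseteq B$ and $j\in\operatorname{ex}(C)$, then $(\operatorname{ex}(B)\cap C)-\{j\}\subseteq C^j$.

(Proof) Part (a) restates the definition. Part (b) holds because no lower cover of $B$ contains $\operatorname{ex}(B)$.

For (c), let $e\in\operatorname{ex}(B)\cap C$ with $e\notin C^j$. By (a), $j\in\langle e\rangle$ and $C^j\subseteq B^e$. Since $C=C^j\vee\langle j\rangle$ is not contained in $B^e$, neither is $\langle j\rangle$. Hence $e\in\langle j\rangle$, and $e=j$. Q.E.D.

An *operation* is an arithmetic operation, a comparison, an evaluation of $f$, or a computation of $\langle S\rangle$. By (a), the lower covers of $B$ are the maximal members of $\mathcal D$ among the sets $\{j\in B\mid e\notin\langle j\rangle\}$, $e\in B$. Thus $\operatorname{ex}(B)$ is found in polynomially many operations.

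Suppose that $B=A\vee\langle e\rangle$ with $e\in\operatorname{ex}(B)$, $e\notin A$ and $\langle e\rangle-\{e\}\subseteq A$. We call the interval $[A,B^e]$ a *gap* of $\mathcal D$. It is again a join-semidistributive lattice. A one-element lattice has *depth* zero, and the depth of any other lattice is one more than the largest depth of its gaps. Nontrivial distributive lattices have depth one.

A vector $p\in[0,1]^E$ is *monotone* if $p(j)\le p(e)$ whenever $e\in\langle j\rangle$. The mean of $\chi_A$ under a probability distribution on $\mathcal D$ is monotone. Define

$$\hat f(p)=\int_0^1 f(\langle\{e\mid p(e)\ge t\}\rangle)\,dt.\tag{2.1}$$

This is linear in $f$, but need not be convex in $p$.

Theorem 5.3 uses the following consequence of the ellipsoid method [10].

**Proposition 2.2** ([15, Lemma 3.6]): Let $\psi:Q^E\to Q^E$ be given by an oracle with answers of polynomially bounded encoding length. With a number of arithmetic operations and oracle calls polynomial in $n$, one can find a list of vectors such that, for each $s\in\{0,1\}^E$, some listed $p$ satisfies $\psi(p)\cdot(s-p)\ge0$.

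## 3. Conjugate Functions and Fenchel's Duality Theorem

As in [7], for submodular $f$, supermodular $g$ and $x\in R^E$, put

$$f^*(x)=\max_{A\in\mathcal D}\{x(A)-f(A)\},\qquad g^*(x)=\min_{A\in\mathcal D}\{x(A)-g(A)\}.$$

**Lemma 3.1:** Let $f$ be submodular and $p$ monotone. There is $x\in R^E$ such that

$$f(\emptyset)+x(A)\le f(A)\quad(A\in\mathcal D),\qquad f(\emptyset)+x\cdot p\ge\hat f(p).\tag{3.1}$$

It can be constructed by minimizing $f$ over at most $n$ gaps.

(Proof) Order $E$ by nonincreasing $p$, breaking ties so that $e$ precedes $j$ whenever $e\in\langle j\rangle-\{j\}$. For $B\in\mathcal D$ put $B_t=\langle\{j\in B\mid p(j)\ge t\}\rangle$. By induction on $|B|$ we construct $x\in R^B$ that satisfies the first inequality for $A\subseteq B$, and also

$$f(\emptyset)+\sum_{j\in B}p(j)x(j)\ge\int_0^1f(B_t)\,dt.\tag{3.2}$$

The case $B=\emptyset$ is trivial. Otherwise let $e$ be the last element of $\operatorname{ex}(B)$, and let $G$ be the closure of the set of elements of $B$ that precede $e$. By Proposition 2.1(a), $G\subseteq B^e$. Also $G$ contains $\operatorname{ex}(B)-\{e\}$ and $\langle e\rangle-\{e\}$. Thus $[G,B^e]$ is a gap.

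Let $C$ minimize $f$ on this gap. Define $x$ on $C$ by induction, put $x(e)=f(B)-f(C)$, and put $x(j)=0$ for the other $j\in B-C$.

Let $A\subseteq B$. If $e\in A$, then $A\vee C=B$, so $f(A)\ge f(A\cap C)+x(e)$. If $e\notin A$, then $A\vee C$ lies in the gap, so

$$f(A)\ge f(A\cap C)+f(A\vee C)-f(C)\ge f(A\cap C).$$

In both cases the first inequality follows by induction.

For $t>p(e)$ we have $B_t=C_t$. For $t\le p(e)$ we have $B_t=B$ and $G\subseteq C_t\subseteq C$, whence

$$f(C_t)+x(e)\ge f(C)+x(e)=f(B_t).$$

Integration gives (3.2). Q.E.D.

Consequently, if a distribution $\mu$ on $\mathcal D$ has mean vector $p$, then

$$\sum_A\mu(A)f(A)\ge\hat f(p).\tag{3.3}$$

**Theorem 3.2:** Let $f_1,\dots,f_m$ be submodular with $f_1+\dots+f_m\ge0$. There are functions $a_i(A)=c_i+x_i(A)$ such that $a_i\le f_i$ for each $i$, $\sum_i c_i=0$ and $\sum_i x_i=0$.

(Proof) Suppose that this linear system in $(c_i,x_i)$ has no solution. By Farkas' lemma there are nonnegative measures $\mu_i$ on $\mathcal D$ such that $\sum_A\mu_i(A)(1,\chi_A)$ does not depend on $i$ and

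$$\sum_i\sum_A\mu_i(A)f_i(A)<0.$$

After scaling, they are distributions with a common mean $p$. By (3.3) the left side is at least $\sum_i\hat f_i(p)$. This is nonnegative by (2.1), a contradiction. Q.E.D.

**Theorem 3.3:** For submodular $f$ and supermodular $g$ on a finite join-semidistributive lattice,

$$\min_{A\in\mathcal D}\{f(A)-g(A)\}=\max_{x\in R^E}\{g^*(x)-f^*(x)\}.\tag{3.4}$$

(Proof) Let $\gamma$ be the minimum. The definitions give $g^*(x)-f^*(x)\le\gamma$ for all $x$. Theorem 3.2, applied to $f-\gamma$ and $-g$, gives $c$ and $x$ with

$$f(A)-\gamma\ge c+x(A)\ge g(A)\qquad(A\in\mathcal D).$$

Hence $f^*(x)\le-c-\gamma$ and $g^*(x)\ge-c$. Q.E.D.

The theorem fails on the five-element diamond. If $f=g$ is its rank function, (3.4) would make the rank equal to some $c+x(A)$. But the three atoms have rank one and $E$ has rank two.

## 4. Subgradients and Minorants of Submodular Functions

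The subdifferential $\partial f(A)$ is the set of $x\in R^E$ such that $f(B)-f(A)\ge x(B)-x(A)$ for all $B\in\mathcal D$.

**Theorem 4.1:** Let $f=f_1+\dots+f_m$ with each $f_i$ submodular, and let $x\ge0$. Then $x\in\partial f(A)$ if and only if $x\in\partial f_1(A)+\dots+\partial f_m(A)$.

(Proof) The "if" part follows by addition. Conversely, since $x\ge0$, the function $B\mapsto x(B)$ is supermodular. Apply Theorem 3.2 to $f_1-x-f(A)+x(A),f_2,\dots,f_m$. Their sum vanishes at $A$, so every minorant is tight at $A$. Therefore $x+x_1\in\partial f_1(A)$ and $x_i\in\partial f_i(A)$ for $i\ge2$. Q.E.D.

The linear minorant of Lemma 3.1 requires minimizations on smaller lattices, and these can be nested to great depth. We now construct a nonlinear minorant that needs only the values of $f$ on one chain. The chain does not depend on $f$.

Let $X_e$ be the function on $2^E$ equal to $1$ on the sets containing $e$ and to $0$ elsewhere. Let $\varphi$ be a linear functional on the functions on $2^E$, with $\varphi(1)=1$.

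The following procedure maintains $C\in\mathcal D$, a number $\rho$, and a stack of entries $(e,\alpha,B)$ with $0<\alpha\le1$. At any moment, $w$ denotes the product of $1-\alpha X_e$ over the entries, and

$$r(j)=\varphi(w(1-X_j)).$$

To *release* is to decrease the $\alpha$ of the top entry continuously. When it reaches zero, the entry is removed and the release continues with the next entry.

**The Sweep**

Step 0°: Put $C\leftarrow E$ and $\rho\leftarrow1$. The stack is empty.

Step 1°: If $C=\emptyset$, stop. Otherwise release as far as possible subject to $r(j)\le\rho$ for all $j\in\operatorname{ex}(C)$.

Step 2°: If the stack is empty, choose $e\in\operatorname{ex}(C)$ maximizing $r(e)$. Otherwise choose $e\in\operatorname{ex}(C)$ with $r(e)=\rho$ such that further release would increase $r(e)$.

Step 3°: Put $\rho\leftarrow r(e)$, push $(e,1,C)$, put $C\leftarrow C^e$, and go to Step 1°.

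Let $e_k,w_k$ be the values of $e,w$ in Step 2° of pass $k$, and let $\rho_k,C_k$ be the values of $\rho,C$ after that pass. Thus $E=C_0\supset\dots\supset C_h=\emptyset$ with $h\le n$. Put $\rho_0=1$, $\rho_{h+1}=0$, and

$$\ell=f(\emptyset)+\sum_{k=1}^h\bigl(f(C_{k-1})-f(C_k)\bigr)\bigl(1-w_k(1-X_{e_k})\bigr).\tag{4.1}$$

**Lemma 4.2:** Let $\varphi$ be the expectation for a distribution on $\mathcal D$ with mean vector $p$. The sweep is well defined, and for every submodular $f$:

(a) $\ell(A)\le f(A)$ for all $A\in\mathcal D$.

(b) $\rho_0\ge\rho_1\ge\dots\ge\rho_{h+1}$, and $\varphi(\ell)=\sum_{k=0}^h(\rho_k-\rho_{k+1})f(C_k)$.

(c) $\langle\{e\mid p(e)\ge t\}\rangle=C_k$ for $1-\rho_k<t\le1-\rho_{k+1}$. In particular, $\varphi(\ell)=\hat f(p)$.

(Proof) At the start of a pass $\varphi(w)=\rho$, so

$$r(j)=\rho-\varphi(wX_j)\le\rho.$$

During release, $r(j)$ is piecewise linear. If $e'$ is the element of the top entry and $w'$ is the product of the other factors, then $r(j)$ changes at the rate $\varphi(w'X_{e'}(1-X_j))\ge0$. Hence Steps 1° and 2° are well defined. The number $\rho$ never increases, remains nonnegative, and changes only in a pass that empties the stack. Summation by parts gives (b).

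To prove (a), consider an entry $(e',\alpha,B)$. While it is on the stack, neither $\rho$ nor the entries below it change. If $w^B$ is the product of those lower entries, then

$$\varphi(w^B(1-X_j))\le\rho\quad(j\in\operatorname{ex}(B)),\qquad\text{with equality for }j=e'.\tag{4.2}$$

Suppose that $e$ is chosen in Step 2° while this entry is present. Releasing until the entry disappears would make $r(e)>\rho$. By (4.2), $e\notin\operatorname{ex}(B)$. Proposition 2.1(c) now shows that

$$\operatorname{ex}(C_{k-1})-\{e_k\}\subseteq C_i\tag{4.3}$$

whenever $i=k$, or the entry pushed in pass $k$ is present in Step 2° of pass $i$.

Choose independent uniform numbers $\omega_k\in(0,1)$. Let $I_k$ consist of $k$ and of those passes $i>k$ in whose Step 2° the entry pushed in pass $k$ is present with $\alpha>\omega_k$. Each $I_k$ is an interval of integers. Since only the top entry is ever changed, $i\in I_k$ implies $I_i\subseteq I_k$.

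Fix $A\in\mathcal D$, and let $I$ be the union of the $I_k$ with $e_k\in A$. Then

$$\Pr(i\in I)=1-w_i(A)(1-X_{e_i}(A)).$$

Moreover, $I$ is a disjoint union of intervals $I_k=\{k,\dots,i\}$ with $e_k\in A$. For such an interval, (4.3) and Proposition 2.1(b) give $(A\cap C_{k-1})\vee C_i=C_{k-1}$. By submodularity,

$$f(A\cap C_{k-1})-f(A\cap C_i)\ge f(C_{k-1})-f(C_i).$$

For $i\notin I$ we have $e_i\notin A$, so $A\cap C_{i-1}=A\cap C_i$. Adding these relations gives

$$f(A)-f(\emptyset)\ge\sum_{i\in I}(f(C_{i-1})-f(C_i)).$$

Taking expectations proves (a).

For (c), note that $\rho_i\le1-p(e_i)$. An element $j\notin C_k$ was removed in some pass $i\le k$. Then $e_i\in\langle j\rangle$, and

$$p(j)\le p(e_i)\le1-\rho_k<t.$$

So the level set is contained in $C_k$, which settles the case $k=h$. If $k<h$ and $\rho_{k+1}<\rho_k$, then pass $k+1$ emptied the stack. Every $j\in\operatorname{ex}(C_k)$ therefore has $p(j)\ge1-\rho_{k+1}\ge t$, and Proposition 2.1(b) applies. Q.E.D.

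We also need the sweep for functionals that are not expectations. A *product* is a function

$$P=\prod_{e\in T}(1-\alpha_eY_e),\qquad Y_e\in\{X_e,1-X_e\},\quad0\le\alpha_e\le1.$$

Its *weight* is $\sum_e\alpha_e$. Let $U$ be the expectation for the uniform distribution on $2^E$, so that $U(P)=\prod_e(1-\alpha_e/2)$.

**Lemma 4.3:** Let $0<\eta<1$ and $\Lambda\ge2\ln(4/\eta)+3$. Suppose that $\varphi(1)=1$ and that $\varphi(P)\ge\frac\eta2U(P)$ for every product of weight at most $\Lambda$. Then the sweep is well defined, Lemma 4.2(a),(b) hold, and every $w_k$ has weight at most $\Lambda-3$.

(Proof) We use induction on the passes. At the start of a pass, $w$ has weight at most $\Lambda-2$. The proofs of (a) and (b) use nonnegativity of $\varphi$ only on products obtained from factors of $w$ by adjoining at most two further factors. They therefore apply to this pass.

In Step 2°, let the entries from the bottom have elements $j_1,\dots,j_m$ and coefficients $\alpha_1,\dots,\alpha_m$. We may assume $m\ge1$. Put $j_{m+1}=e$, let $v_i$ be the product of the first $i-1$ factors, and put $a_i=\varphi(v_iX_{j_i})$.

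By (4.2) and Step 2°, $a_i=\varphi(v_i)-\rho$ for all $i\le m+1$. Since $\varphi(v_{i+1})=\varphi(v_i)-\alpha_ia_i$, we obtain $a_{i+1}=(1-\alpha_i)a_i$. As $a_1\le1$,

$$\prod_i(1-\alpha_i)\ge a_{m+1}=\varphi(wX_e)\ge\frac\eta4\prod_i(1-\alpha_i/2).$$

Finally, $(1-\alpha)/(1-\alpha/2)\le\exp(-\alpha/2)$, so $\sum_i\alpha_i\le2\ln(4/\eta)$. Q.E.D.

## 5. Submodular Programs

### 5.1 Unconstrained Minimization

**Theorem 5.1:** On a given finite join-semidistributive lattice, a minimizer of any submodular $f:\mathcal D\to R$ can be found deterministically with $O(n^5\log|\mathcal D|)$, and hence $O(n^6)$, evaluations of $f$. Other computation is not counted.

(Proof) Let $\beta$ be the least value observed so far. We maintain a family $K$ of candidates such that $f(A)\ge\beta$ for all $A\notin K$. Initially we evaluate $f(\emptyset)$ and $f(E)$ and put $K=\mathcal D-\{\emptyset,E\}$. While $K\ne\emptyset$, we perform the following round, with $\theta=|K|/(2n^2)$.

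*Pruning.* Start with $K'=K$. Whenever, for some pair $(e,j)$, the number of $A\in K'$ with $e\in A$ and $j\notin A$ is positive but less than $\theta$, remove those sets from $K'$. Each pair is used at most once, so at the end $|K'|\ge|K|/2$. The family $K$ itself is not yet changed.

*Sweeping.* For each $e$ lying in some member of $K'$, put

$$K_e=\{A\in K'\mid e\in A\},\qquad N_e=\bigcap K_e.$$

Every $j\notin N_e$ is missed by at least $\theta$ members of $K_e$. In particular $|K_e|\ge\theta$, since $E\notin K$.

Run the sweep for the uniform distribution on $K_e$ and evaluate $f$ on its chain. This determines a minorant $\ell_e$. By Lemma 4.2(c), $N_e$ lies on the chain and has coefficient at least $\theta/|K_e|$ in Lemma 4.2(b).

*Joining.* Let $M$ be the maximum of $\ell_e(A)$ over all these $e$ and all $A\in K_e$, attained at $A^*=\{j_1,\dots,j_s\}$. Put $Z_i=N_{j_1}\vee\dots\vee N_{j_i}$. Since $j\in N_j\subseteq A^*$ for $j\in A^*$, we have $Z_s=A^*$. Evaluate $f(Z_{i-1}\cap N_{j_i})$ for $2\le i\le s$, and update $\beta$ using all evaluations made.

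*Elimination.* Delete from $K$ every $A\in K_e$ with $\ell_e(A)\ge\beta$, for every $e$. This preserves the invariant by Lemma 4.2(a).

We now count the deleted sets. All values on the chains are at least $\beta$, so

$$\sum_{A\in K_e}(\ell_e(A)-\beta)\ge\theta(f(N_e)-\beta)\ge0.\tag{5.1}$$

Hence $M\ge\beta$. If $M=\beta$, every member of $K_e$ is deleted.

Suppose that $M>\beta$. Submodularity and $f(Z_{i-1}\cap N_{j_i})\ge\beta$ give

$$f(Z_i)-\beta\le(f(Z_{i-1})-\beta)+(f(N_{j_i})-\beta).$$

It follows that

$$M-\beta\le f(A^*)-\beta\le\sum_{j\in A^*}(f(N_j)-\beta).$$

Thus $f(N_e)-\beta\ge(M-\beta)/n$ for some $e$. Each term on the left of (5.1) is at most $M-\beta$, so at least $\theta/n$ terms are positive.

In either case at least $|K|/(2n^3)$ candidates are deleted. There are at most $2n^3\ln|\mathcal D|+1$ rounds, each using $O(n^2)$ evaluations. When $K$ is empty, $\beta$ is the minimum. Q.E.D.

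Bounding $f$ by values attached to pairs of elements or to minimal sets, as in the joining step, is an idea also used for Boolean lattices in [4].

To reduce the computation, we replace the family of candidates by low-degree moments in the manner of Sherali and Adams [19]. We update them by the relaxation method [16].

**Theorem 5.2:** Let $f:\mathcal D\to[0,1]$ be submodular and $0<\varepsilon<1$. A set $A\in\mathcal D$ with $f(A)\le\min f+\varepsilon$ can be found deterministically in $n^{O(\log(n/\varepsilon))}$ operations.

(Proof) Put

$$\eta=\frac{\varepsilon}{2n+2},\qquad\Lambda=\lceil2\ln(4/\eta)\rceil+3,\qquad\delta=\eta2^{-\Lambda-2}.$$

Choose an integer $q=O(\log(n/\varepsilon))$ with $2^{-q}\exp(3\Lambda)\le\delta$. Let $\mathcal S$ be the family of nonempty subsets of $E$ of size at most $q$, and write $X_S=\prod_{e\in S}X_e$.

For $z\in[0,1]^{\mathcal S}$, define a linear functional by $\varphi_z(1)=1$, $\varphi_z(X_S)=z_S$ for $S\in\mathcal S$, and $\varphi_z(X_S)=0$ for $|S|>q$. Fix a minimizer $A^*$ and put $z^*_S=X_S(A^*)$.

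A *conjunction* of length $k$ is a product of $k$ factors $X_e$ or $1-X_e$ in distinct variables. The absolute values of its coefficients sum to at most $2^k$. A product $P$ of weight at most $\Lambda$ is the expectation of the conjunction $\prod_{e\in S}(1-Y_e)$, where $S$ contains each $e$ independently with probability $\alpha_e$. For this random set,

$$\mathbb E\bigl[2^{|S|};\,|S|>q\bigr]\le2^{-q}\prod_e(1+3\alpha_e)\le\delta.\tag{5.2}$$

Starting with $z=0$, repeat the following step.

*Case 1: some conjunction $P$ of length at most $q$ has $\varphi_z(P)<-\delta$.* Let $u\in R^{\mathcal S}$ be the vector of nonconstant coefficients of $-P$. Since $\varphi_{z^*}(P)=P(A^*)\ge0$, we have $u\cdot(z-z^*)\ge\delta$.

*Case 2: there is no such conjunction.* By (5.2), every product of weight at most $\Lambda$ has $\varphi_z(P)\ge-2\delta$. It also has $U(P)\ge2^{-\Lambda}$. Therefore

$$\varphi=(1-\eta)\varphi_z+\eta U$$

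satisfies the hypothesis of Lemma 4.3. Run the sweep for $\varphi$ and record the best set on its chain, of value $\beta$. Let $u$ be the vector of coefficients of $\ell$ indexed by $\mathcal S$.

Suppose that $\beta>f(A^*)+\varepsilon$. We have $\varphi(\ell)\ge\beta$ and $U(\ell)\le n+1$, so

$$\varphi_z(\ell)\ge\beta-\varepsilon/2.$$

Each $w_k(1-X_{e_k})$ has weight at most $\Lambda$, and its multiplier in (4.1) has absolute value at most one. By (5.2),

$$\varphi_{z^*}(\ell)\le\ell(A^*)+n\delta\le f(A^*)+n\delta.$$

Hence $u\cdot(z-z^*)\ge\varepsilon/2-n\delta\ge\delta$.

In both cases the Euclidean norm of $u$ is at most $H=n2^q$. Replace $z$ by $z-\delta u/H^2$ and truncate its coordinates to $[0,1]$. Until a set of the required value has been recorded, each step decreases $\|z-z^*\|^2$ by at least $\delta^2/H^2$. So $|\mathcal S|H^2/\delta^2+1$ steps suffice, after which we return the best recorded set.

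Each step examines $n^{O(q)}$ conjunctions. The sweep evaluates $\varphi$ on polynomially many products, and each evaluation takes $n^{O(q)}$ operations. Q.E.D.

In particular, an integer-valued $f$ with a given bound $|f|\le M$ is minimized exactly in $n^{O(\log(nM))}$ operations.

**Theorem 5.3:** If $\mathcal D$ has depth $d$, a rational-valued submodular function can be minimized exactly in $n^{O(d)}$ operations.

(Proof) Define $\psi(p)$ as follows. If $p$ violates one of the linear inequalities defining monotone vectors, take the normal of that inequality. Then $\psi(p)\cdot(\chi_A-p)<0$ for all $A\in\mathcal D$. Otherwise take the vector $x$ of Lemma 3.1, whose entries are differences of values of $f$.

Let $A^*$ be a minimizer. Proposition 2.2 supplies a list containing some $p$, necessarily monotone, with $x(A^*)\ge x\cdot p$. By (3.1),

$$f(A^*)\ge f(\emptyset)+x(A^*)\ge f(\emptyset)+x\cdot p\ge\hat f(p).$$

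Thus the closure of some level set of $p$ is a minimizer. We examine these sets for all monotone vectors in the list.

Each call to $\psi$ requires at most $n$ minimizations on intervals of depth at most $d-1$. The join-irreducible elements of an interval $[A,B]$ are among the at most $n$ sets $A\vee\langle j\rangle$, and its joins are computed directly in $\mathcal D$. Induction on $d$ completes the proof. Q.E.D.

The following lattices have depth at most two, as do arbitrary finite products of them. (A gap of a product is isomorphic to a gap of a factor.)

- *Subtrees of a tree.* A gap is obtained by adding the vertices of a path one at a time, so it is a chain.
- *Order-convex subsets of a poset.* A gap $[A,B^e]$ is the distributive lattice of order ideals, or of filters, of $B^e-A$.
- *Tamari lattices.* Use bracket vectors $v$, with $v(i)\ge i$ and $v(l)\le v(i)$ for $i\le l\le v(i)$. The join-irreducible elements are the conditions $v(i)\ge k$, for $i<k$. A gap starts at a vector with $v(i)=k-1$. Imposing $v(i)\ge k$ raises to $v(k)$ exactly the coordinates $l\le i$ with $v(l)=k-1$. Each has only these two possible values, and they must be raised from left to right. The gap is therefore a chain.

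Theorems 5.1 and 5.2 do not extend to all finite lattices. The following example adapts a construction of Svitkina and Fleischer [20].

**Proposition 5.4:** Let $k$ be a positive multiple of $4$, let $n=256k$, and let $\mathcal D$ consist of $E$ and all sets of size at most $k$. A randomized algorithm that minimizes submodular functions on $\mathcal D$ with success probability $2/3$ needs $\Omega(2^k)$ evaluations.

(Proof) For $|Z|=k$, the function

$$F_Z(A)=|A|-2\max\{|A\cap Z|-k/4,\,0\}$$

is submodular on $2^E$. It equals $-k/2$ at $Z$ and is at least $1-k/2$ elsewhere. Restrict it to $\mathcal D$ and change its value at $E$ to $1-k/2$. The result is submodular on $\mathcal D$, with unique minimizer $Z$.

For uniform $Z$ and fixed $A$ with $|A|\le k$, the probability that $F_Z(A)\ne|A|$ is at most $2^k(k/n)^{k/4}=2^{-k}$. Run the algorithm with the answers $|A|$, and $1-k/2$ at $E$, counting its output as one more query. A union bound shows that with $T$ evaluations it succeeds with probability at most $(T+1)2^{-k}$. Q.E.D.

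### 5.2 Constrained Minimization

Let $f_0,\dots,f_m$ be submodular and put $\alpha_i=\min f_i$. Following [7], consider the problem

$$\text{(P):}\quad\text{minimize } f_0(A)\quad\text{subject to } f_i(A)=\alpha_i\quad(i=1,\dots,m).$$

**Theorem 5.5:** A feasible $A$ is optimal for (P) if and only if there are $\lambda_i\ge0$ such that

$$0\in\partial f_0(A)+\lambda_1\partial f_1(A)+\dots+\lambda_m\partial f_m(A).\tag{5.3}$$

(Proof) Condition (5.3) implies that $A$ minimizes $f_0+\sum_i\lambda_if_i$. This function differs from $f_0$ by a constant on the feasible sets, so $A$ is optimal.

Conversely, since $\mathcal D$ is finite, an optimal $A$ minimizes $f_0+\lambda\sum_{i\ge1}f_i$ for all large $\lambda>0$. Apply Theorem 4.1 with $x=0$. Q.E.D.

Suppose that (P) is feasible and $f_1,\dots,f_m$ are integer-valued. A minimizer $A_0$ of $\sum_{i\ge1}f_i$ is feasible. With $\lambda=f_0(A_0)-\alpha_0+1$, every minimizer of $f_0+\lambda\sum_{i\ge1}f_i$ is optimal. Hence (P) reduces to three unconstrained minimizations, to which Theorem 5.1 applies, as does Theorem 5.3 when $f_0$ is rational-valued.

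## 6. Concluding Remarks

Fenchel duality, the optimality conditions and polynomial evaluation complexity all survive the passage from distributive to join-semidistributive lattices. We have not proved that exact minimization takes polynomial time at unbounded depth. By Theorem 5.1, counting function evaluations cannot rule this out. We also leave open whether the maximum in (3.4) is attained by an integer vector when $f$ and $g$ are integer-valued.
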